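\documentclass[11pt]{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Round}{\textsc{Round}}

\title{Subpolynomial Approximation Algorithms for Critical Path Upgrading and Length-Bounded Cut with Polynomially Bounded Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network upgrade problems in which \emph{every} path has to meet a target. Lengths are nonnegative integers, costs are arbitrary nonnegative numbers, and $N$ counts the vertices, edges and upgrade options. We give deterministic polynomial time algorithms with the following guarantees.
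\begin{enumerate}
\item {\em Critical Path in a DAG}
\par Edges can be shortened at a price, and the longest path must meet a deadline. This is the deadline version of the discrete time-cost tradeoff problem. If the durations are at most $\Lambda$, we meet the deadline exactly, at a cost of at most
$2^{O(\sqrt{\log N\log\log N})}\log(2\Lambda)$ times the optimum. For polynomially bounded durations the ratio is $N^{o(1)}$. The earlier ratios, $\Lambda$ and half the depth of the graph, can both be polynomial in $N$ on such instances.
\item {\em Length-Bounded Cut}
\par Edges of a directed or undirected graph are deleted, or lengthened, until the distance from $s$ to $t$ is at least $L$. We obtain the ratio $2^{O(\sqrt{\log N\log\log N})}\log(2L)$. The best earlier ratio that we know of is $O(n^{2/3})$, for $n$-vertex graphs with unit lengths and costs.
\end{enumerate}
The results come from a recursive rounding of a linear program over triples of vertices.
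\end{abstract}

\section{Introduction}

In a network upgrade problem, each edge has a nominal length and one or more improved lengths, each available at a price. One asks for the cheapest upgrade that brings some measure of the network to a target, or for the best upgrade within a budget. For spanning trees, Krumke et al.~\cite{krumke} gave a $(1+\frac1\gamma,1+\gamma)$ bicriteria approximation, which is inexact in both the objective and the budget. Saharoy and Sen~\cite{ss} sought to remove this trade-off. They studied it for spanning trees, and they also considered paths in a directed acyclic graph (DAG), giving critical paths as a motivation.

The path problems of \cite{ss} ask to make a longest path longer, or a shortest path shorter. It is enough to improve one path, and dynamic programming applies. The owner of a critical path usually wants the opposite: the longest path should become \emph{shorter}. Now all paths must be dealt with at once, and one upgrade may serve exponentially many of them. This paper is about that problem and its mirror image.

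{\bf Remark} As in \cite{ss}, we call an edge \emph{improvable} whether its length is to go up or down. Logarithms are to base 2 unless written $\ln$. The symbol $\varphi(N)$ stands for a function of the form $2^{O(\sqrt{\log N\log\log N})}$, whose hidden constant may differ between statements. Thus $\varphi(N)=O(N^{\epsilon})$ for every fixed $\epsilon>0$.

\par The first problem is $ICP$, for \emph{Improvable Critical Path}. We are given a DAG whose edges can be shortened in stages, and a deadline $T$. We want the cheapest upgrade after which no path is longer than $T$. In project scheduling this is the deadline version of the \emph{discrete time-cost tradeoff problem}. Its linear version was solved in 1961 \cite{fulkerson,kelley}, while the discrete version is strongly NP-hard \cite{de}. A precise definition is in Section~\ref{sec:icp}.

\par The second problem is $LBC$, for \emph{Length-Bounded Cut}. We want the cheapest set of edges whose deletion raises the distance from $s$ to $t$ to at least $L$. Its budget form is known as shortest path interdiction. Since $ICP$ reduces to $LBC$, most of our work concerns the latter.

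\subsection{Other Related Work}

Skutella \cite{skutella} gave a $\Lambda$-approximation for $ICP$ with durations in $\{0,\dots,\Lambda\}$. He also showed that one can exceed the deadline by a factor $1+\frac1\gamma$ and the optimal cost by a factor $1+\gamma$, the same trade-off as in \cite{krumke}. For the version with a strict budget he approximated the length of the critical path within $O(\log\Lambda)$. Daboul, Held and Vygen \cite{dhv} note that relaxing the deadline is not an option in applications such as chip design. They meet it exactly with ratio half the \emph{depth}, which is the largest number of activities on a path. The related \emph{DAG Vertex Deletion} problem of Paik, Reddy and Sahni \cite{paik} asks to destroy all paths with $q$ vertices, and has a simple $q$-approximation.

For $LBC$ with unit lengths and costs, Baier et al.~\cite{baier} gave an $O(n^{2/3})$-approximation for deleting edges and an $O(\sqrt n)$-approximation for deleting vertices. They showed that the usual relaxation, which has one covering constraint for each short path, has integrality gaps of the same orders. If edges can be lengthened continuously at linear cost, the problem reduces to minimum cost flow \cite{fh}.

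Under the Unique Games Conjecture, no constant ratio is possible for $ICP$ or DAG Vertex Deletion (Svensson \cite{svensson}), or for $LBC$ (Lee \cite{lee}). A proof of the conjecture was announced in 2026 \cite{ugc}; nothing below depends on it. To our knowledge, it was open whether any of these three problems has an $N^{o(1)}$-approximation in polynomial time, even with polynomially bounded lengths.

\subsection{Our Contributions}

\par For $LBC$ with nonnegative integer lengths we obtain the ratio $\varphi(N)\log(2L)$ (Theorem~\ref{thm:lbc}). The algorithm is deterministic, runs in polynomial time, and meets the target exactly. It extends to undirected graphs, vertex deletion and multistage lengthening.

\par For $ICP$ with integer durations at most $\Lambda$ we obtain the ratio $\varphi(N)\log(2\Lambda)$, again with the deadline met exactly (Theorem~\ref{thm:icp}). In terms of a budget $B$, we spend at most $\varphi(N)\log(2\Lambda)B$ and do at least as well as the best upgrade of cost $B$. The factor $\log(2\Lambda)$ matters when the durations are exponentially large. In that case we can replace it by $\log(2/\delta)$ if the deadline may be exceeded by a factor $1+\delta$. For DAG Vertex Deletion the ratio is $\varphi(N)$ (Corollary~\ref{cor:dvd}).

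\par Our relaxation describes the distance labels of a solution by random variables $X_v$. Across a deleted edge the label may jump by a large amount $D$, and rounding the mean labels by thresholds loses a factor $D$. The main observation is as follows. Near a vertex $w$, split $X_v-X_w$ into the part below $D/K$ and the part above it. The lower part has jumps of at most $D/K$, so it is an easier instance. The upper part is rarely nonzero, so its mean grows $K$ times more slowly along edges that are not deleted. It therefore needs attention only within thin strips, and the thinness pays for the recursive call. Each level gains a factor $K$ and loses a factor $O(\log N)$.

\par Several ingredients are standard. The relaxation is of Sherali--Adams type \cite{sa}. The random shifts of Lemma~\ref{lem:shift} go back to Linial and Saks \cite{ls} and Miller, Peng and Xu \cite{mpx}. The choice of strips is the shifting technique \cite{hm}, and the balancing of parameters resembles that in \cite{akpw}. We also use reduced lengths \cite{ek}, and Skutella's replacement of stages by parallel edges \cite{skutella}.

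\subsection{Organization of the paper}

Section~\ref{sec:lbc} treats $LBC$. We set up the relaxation in Section~\ref{sec:lp}, round it in two simple cases in Section~\ref{sec:easy}, and handle the general case in Section~\ref{sec:rec}. Section~\ref{sec:exact} turns the rounding into an algorithm that meets the target, and Section~\ref{sec:ext} gives extensions. Section~\ref{sec:icp} derives the results for critical paths.

\section{Subpolynomial approximation for $LBC$}
\label{sec:lbc}

We are given a directed graph $G=(V,E)$, possibly with parallel edges, two distinct vertices $s,t$, and an integer $L\ge1$. Each edge $e$ has an integer length $\ell_e\ge0$ and a cost $c_e$, which is a nonnegative rational or $\infty$. For $F\subseteq E$ let $\dist_F$ be the distance from $s$ to $t$ in $G-F$. Let $\OPT$ be the least cost $c(F)$ of a set with $\dist_F\ge L$. We assume that $\OPT$ is finite, which can be tested by deleting all edges of finite cost. Let $N=\max\{4,|V|+|E|\}$.

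\begin{theorem}
\label{thm:lbc}
There is a deterministic polynomial time algorithm that finds a set $F$ with
\[
\dist_F\ge L\qquad\text{and}\qquad c(F)\le\varphi(N)\log(2L)\cdot\OPT .
\]
If $\dist_\emptyset<L$, then for any integer $q\ge1$ it can instead find a set $F$ with $L-\dist_F\le e^{-q}(L-\dist_\emptyset)$ and $c(F)\le\varphi(N)\,q\cdot\OPT$.
\end{theorem}

Edges of cost zero can be deleted at the outset, so we take all costs to be positive. We fix the parameters
\[
k=\lceil\log N\rceil,\qquad J=2^{\lceil\sqrt{k\log k}\,\rceil},\qquad K=50kJ,\qquad \Gamma=700k ,
\]
and let $h$ be the least integer with $h\ge2$ and $K^h\ge N$. Then $k\ge2$ and $h\le\sqrt{k/\log k}+2$. Consequently
\begin{equation}
\label{eq:params}
K^3\,\Gamma^{4h}\le\varphi(N)\qquad\text{and}\qquad K^{h-2}\le N/2 .
\end{equation}

\subsection{The relaxation}
\label{sec:lp}

Until Section~\ref{sec:exact} we suppose that there is a nonempty set $F^*$ of finite cost with $\dist_{F^*}\ge N$. Our first aim is to reach distance $N/\varphi(N)$ at cost $\varphi(N)\,c(F^*)$. By trying all values, we may assume that we know the largest cost $C$ of an edge in $F^*$. Call an edge \emph{available} if $c_e\le C$.

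The linear program has, for each set $S$ of at most three vertices, a probability distribution of labels $(X_v)_{v\in S}\in\{0,\dots,N\}^S$. The distributions must agree on common vertices, and must give $X_s=0$ and $X_t=N$ with probability one. For an edge $e=(u,v)$ put
\[
x_e=\pr[X_v-X_u>\ell_e].
\]
We require $x_e=0$ for unavailable edges, and minimize $\sum c_ex_e$ over the available ones. The program has polynomial size. Its value is at most $c(F^*)$, because we may take $X_v$ to be the distance from $s$ to $v$ in $G-F^*$, capped at $N$.

Fix an optimal solution. The $X_v$ need not have a joint distribution. However, any inequality that holds pointwise and involves at most three vertices also holds in expectation, and we use nothing else.

Put $\bar x_e=x_e+1/N$ for available edges and $\bar x_e=0$ for the others. Define the \emph{weight} of an edge by $\mu_e=c_ex_e+C/N$, with the convention $\infty\cdot0=0$. Then
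\begin{equation}
\label{eq:mu}
c_e\bar x_e\le\mu_e\quad\text{for all }e,\qquad\qquad \mu(E)\le2c(F^*).
\end{equation}

Write $[z]_D=\min\{\max\{z,0\},D\}$. This function is nondecreasing in $z$, and $[z+z']_D\le[z]_D+[z']_D$. For an integer $D\ge1$ and a number $\rho>0$, define
\[
Q_{D,\rho}(u,v)=\min_{\lambda\in\{0,1,2,\dots\}}\Bigl(\rho\lambda+\E\,[X_v-X_u-\lambda]_D\Bigr).
\]
The minimum is attained at some $\lambda\le N$. Informally, $Q_{D,\rho}$ bounds the growth of a function that rises at rate $\rho$ along kept edges and jumps by at most $D$ across deleted ones. We call a function $y$ \emph{$(D,\rho)$-bounded} on a vertex set $W$ if
\[
y(v)-y(u)\le Q_{D,\rho}(u,v)\qquad\text{for all }u,v\in W .
\]

\begin{lemma}
\label{lem:Q}
Let $b$ and $D=Kb$ be positive integers. For a vertex $w$ define
\[
f_w(v)=Q_{b,\rho}(w,v),\qquad g_w(v)=\E\,[X_v-X_w-b]_D .
\]
These functions are nonnegative and vanish at $w$. Moreover:
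\begin{enumerate}
\item[(i)] Every $Q_{D',\rho'}$ satisfies the triangle inequality. In particular, $f_w$ is $(b,\rho)$-bounded on $V$.
\item[(ii)] $Q_{D',\rho'}(u,v)\le\rho'\ell_e+D'x_e$ for every edge $e=(u,v)$ and all $D',\rho'$.
\item[(iii)] $Q_{D,\rho}(w,v)\le f_w(v)+g_w(v)$ for every vertex $v$.
\item[(iv)] $g_w$ is $(D,\rho/K)$-bounded on the set $\{v: f_w(v)\le\rho b/(2K)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), add the minimizing values of $\lambda$ for the two pairs and use subadditivity of $[\cdot]_{D'}$. For (ii), take $\lambda=\ell_e$. For (iii), take the $\lambda$ that attains $f_w(v)$ and use
\[
[z-\lambda]_D\le[z-\lambda]_b+[z-b]_D\qquad(\lambda\ge0).
\]

For (iv), let $f_w(v)\le\rho b/(2K)$. The $\lambda$ that attains $f_w(v)$ is at most $b/2$. So $[X_v-X_w-\lambda]_b\ge b/2$ whenever $X_v-X_w>b$, and
\[
\pr[X_v-X_w>b]\le\frac{2f_w(v)}{b}\le\frac\rho K .
\]
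For any vertex $u$ and any $\lambda'\ge0$ we have, pointwise,
\[
[X_v-X_w-b]_D-[X_u-X_w-b]_D\le\lambda'\cdot\mathbf 1[X_v-X_w>b]+[X_v-X_u-\lambda']_D .
\]
Indeed, the left side is at most $0$ if $X_v-X_w\le b$. In any case it is at most $[X_v-X_u]_D\le\lambda'+[X_v-X_u-\lambda']_D$. Taking expectations and minimizing over $\lambda'$ gives $g_w(v)-g_w(u)\le Q_{D,\rho/K}(u,v)$.
\end{proof}

We can now state what the rounding has to do. The \emph{rise} of a function $y$ along a path from $u$ to $v$ is $y(v)-y(u)$.

\begin{definition}
\label{def:task}
A \emph{task} $(i,j,U,y)$ consists of integers $2\le i\le h$ and $0\le j\le h$, a set $U\subseteq E$, and a function $y$ on the set $W$ of endpoints of $U$. Its parameters are
\[
D=K^i,\qquad A=D/K^2,\qquad \rho=K^{-j},\qquad \kappa=\rho A/K ,
\]
and $y$ must be $(D,\rho)$-bounded on $W$. The \emph{order} of the task is $d=(i-2)+(h-j)$.
\end{definition}

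\begin{lemma}[Rounding]
\label{lem:round}
Let $\alpha_d=2K^3\Gamma^d$ and $\beta_d=2\Gamma^d$. For a task $(i,j,U,y)$ of order $d$, the procedure $\Round$ of Figure~\ref{fig:round} returns a set $F\subseteq U$ such that
\begin{enumerate}
\item[(a)] $c(F)\le\alpha_d\,\mu(U)/\rho$, and
\item[(b)] along every path $P$ in $U\setminus F$, the rise of $y$ is at most $\rho\,(\beta_d\,\ell(P)+A)$.
\end{enumerate}
\end{lemma}

The proof is by induction on $d$ and occupies the next two subsections. In all cases we begin by deleting
\[
F_0=\{e\in U:\bar x_e>\rho/K^3\},\qquad\text{and we put}\quad U'=U\setminus F_0 .
\]
By \eqref{eq:mu} and the choice of $\kappa$,
\begin{equation}
\label{eq:clean}
c(F_0)\le K^3\mu(U)/\rho,\qquad\qquad Dx_e\le\kappa\quad\text{for all }e\in U'.
\end{equation}

\subsection{Small rate or small jumps: a direct rounding}
\label{sec:easy}

Two cases need no recursion. They include every task of order zero.

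\emph{Case $j=h$.} Here $\rho\le1/N$, so $F_0$ contains every available edge of $U$. All edges of $U'$ have $x_e=0$. By Lemma~\ref{lem:Q}(ii), $y$ rises by at most $\rho\,\ell(P)$ along any path $P$ in $U'$. Thus $F=F_0$ satisfies (a) and (b).

\emph{Case $i=2$.} Here $D=K^2$ and $A=1$. For $\theta\in[0,\rho)$ give each $v\in W$ the level $\lfloor(y(v)-\theta)/\rho\rfloor$. Let $F_\theta$ consist of the edges of $U'$ that have length zero and lead to a higher level. Along an edge $e$ of length zero, $y$ rises by at most $K^2x_e$. So for uniform $\theta$ it lies in $F_\theta$ with probability at most $K^2x_e/\rho$, and it never does if $x_e=0$. There are only $O(|W|)$ different sets $F_\theta$, and the cheapest costs at most $K^2\mu(U)/\rho$. With this $\theta$, the set $F=F_0\cup F_\theta$ satisfies (a).

A surviving edge of length zero does not raise the level. Along an edge $e\in U'$ with $\ell_e\ge1$, the function $y$ rises by at most $\rho\ell_e+\rho/K$, so the level goes up by at most $\ell_e+1\le2\ell_e$. Hence $y$ rises by at most $\rho(2\ell(P)+1)$ along any surviving path $P$. This proves (b).

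\subsection{Arbitrary jumps: a recursive rounding}
\label{sec:rec}

Now let $i\ge3$ and $j<h$. Put
\[
b=D/K=KA,\qquad a=\frac{JA}{K\beta_{d-1}},\qquad r=16J\kappa .
\]
A path or an edge is \emph{short} if its length is at most $a$. We shall use
\begin{equation}
\label{eq:small}
a\le A,\qquad \rho\beta_{d-1}a=J\kappa,\qquad (k+1)r+\rho a+\kappa\le\rho A/2 .
\end{equation}
The last inequality holds because its left side is at most $(16k+18)J\kappa\le25kJ\kappa=K\kappa/2$.

\subsubsection{The Algorithm}

Take $f_w$ and $g_w$ from Lemma~\ref{lem:Q}. Each $w\in W$ receives a \emph{shift} $\sigma_w\in\{0,\dots,k\}$. On $W$ define
\[
\psi_w(v)=y(w)+2f_w(v)+2g_w(v)-\sigma_wr,\qquad H(v)=\min_{w\in W}\psi_w(v).
\]
The \emph{region} of $w$ is the set where $\psi_w$ is close to this minimum:
\[
W_w=\{v\in W:\psi_w(v)\le H(v)+r\}.
\]
Let $U_w$ be the set of short edges of $U'$ whose tail lies in $W_w$. The shifts are chosen so that these sets overlap little.

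\begin{lemma}
\label{lem:shift}
Shifts with $\sum_{w\in W}\mu(U_w)\le6\mu(U)$ can be found deterministically in polynomial time.
\end{lemma}

\begin{proof}
Choose the shifts independently, with $\pr[\sigma_w\ge z]=2^{-z}$ for $z=0,\dots,k$. Fix $v$ and $w$, and condition on all shifts other than $\sigma_w$. There is an integer $z_0\ge0$ such that $v\in W_w$ exactly when $\sigma_w\ge z_0$. If $\sigma_w\ge z_0+2$, then $w$ is the unique minimizer in the definition of $H(v)$.

If $z_0\le k-2$, the event $\sigma_w\ge z_0$ is four times as likely as the event $\sigma_w\ge z_0+2$. Otherwise its probability is at most $2^{1-k}\le2/N$. Removing the conditioning gives
\[
\pr[v\in W_w]\le4\,\pr[w\text{ is the unique minimizer at }v]+2/N .
\]
Summing over $w$ shows that $v$ lies in at most $6$ regions in expectation. So the required inequality holds in expectation.

Given $\sigma_w$, the event $v\in W_w$ is an intersection of independent conditions, one on each other shift. Its probability can therefore be computed exactly, also after some shifts have been fixed. The method of conditional expectations now finds the shifts.
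\end{proof}

Next we thin out $U_w$. For an integer $\nu$, \emph{strip $\nu$} is the interval $[3\kappa\nu,\,3\kappa(\nu+1)]$. An edge $(u,v)\in U_w$ \emph{touches} strip $\nu$ if
\[
g_w(u)<3\kappa(\nu+1)\qquad\text{and}\qquad g_w(v)>3\kappa\nu .
\]
For each residue modulo $J$, consider the edges of $U_w$ that touch a strip with index in that residue class. Let $S_w$ be the lightest of these $J$ edge sets, and call the strips of its class \emph{selected}. The full procedure is shown in Figure~\ref{fig:round}.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
{\bf Algorithm} $\Round(i,j,U,y)$\\
{\bf Input}: a task, as in Definition~\ref{def:task}\\
{\bf Output}: a set $F\subseteq U$ of edges to delete
\begin{enumerate}
\item If $U=\emptyset$, return $\emptyset$. Otherwise compute $F_0$.
\item If $j=h$, return $F_0$.
\item If $i=2$, return $F_0\cup F_\theta$ for the cheapest $F_\theta$.
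\item Choose shifts by Lemma~\ref{lem:shift}. Compute $U_w$ and $S_w$ for all $w\in W$.
\item Return
\[
F_0\ \cup\ \bigcup_{w\in W}\Bigl(\Round(i-1,j,U_w,f_w)\ \cup\ \Round(i,j+1,S_w,g_w)\Bigr).
\]
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The recursive rounding procedure}
\label{fig:round}
\end{figure}

\subsubsection{Correctness and Running Time}

\paragraph{The recursive calls are tasks.}
For $v,w\in W$, Lemma~\ref{lem:Q}(iii) gives $y(v)-y(w)\le f_w(v)+g_w(v)$. Therefore
\begin{equation}
\label{eq:psi}
\psi_w(v)\ge y(v)+f_w(v)+g_w(v)-kr .
\end{equation}
Also $\psi_v(v)\le y(v)$. It follows that
\begin{equation}
\label{eq:H}
y(v)-kr\le H(v)\le y(v)\qquad\text{for all }v\in W .
\end{equation}
If $u\in W_w$, then $\psi_w(u)\le y(u)+r$, and \eqref{eq:psi} yields $f_w(u)\le(k+1)r$. For an edge $e=(u,v)\in U_w$, Lemma~\ref{lem:Q}(i) and (ii), together with \eqref{eq:clean} and \eqref{eq:small}, give
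\[
f_w(v)\le f_w(u)+\rho\ell_e+bx_e\le(k+1)r+\rho a+\kappa\le\frac{\rho A}{2}=\frac{\rho b}{2K}.
\]
By Lemma~\ref{lem:Q}(iv), $g_w$ is thus $(D,\rho/K)$-bounded on the endpoints of $U_w$. By Lemma~\ref{lem:Q}(i), $f_w$ is $(D/K,\rho)$-bounded. So both calls in step 5 are tasks of order $d-1$, and the induction hypothesis applies to them.

\paragraph{The cost.}
Along an edge $e\in U_w$, the function $g_w$ rises by at most $(\rho/K)a+Dx_e\le2\kappa$. Hence the indices of the strips touched by $e$ lie in an open interval of length less than $2$, and there are at most two of them. This gives $\mu(S_w)\le2\mu(U_w)/J$. Using $2K/J=100k$ and Lemma~\ref{lem:shift}, we get
\begin{align*}
c(F)&\le\frac{K^3\mu(U)}{\rho}+\sum_{w\in W}\alpha_{d-1}\left(\frac{\mu(U_w)}{\rho}+\frac{\mu(S_w)}{\rho/K}\right)\\
&\le\bigl(K^3+6(1+100k)\,\alpha_{d-1}\bigr)\frac{\mu(U)}{\rho}\ \le\ \alpha_d\,\frac{\mu(U)}{\rho}.
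\end{align*}
This is part (a). We prove part (b) in three steps.

\paragraph{Step 1: along a short path in $U_w\setminus F$, the function $\psi_w$ rises by at most $r$.}
Let $P$ be such a path. By the guarantee of the first recursive call, $f_w$ rises along $P$ by at most
\[
\rho\,(\beta_{d-1}a+A/K)=(J+1)\kappa .
\]

We claim that $g_w$ rises by less than $3(J+1)\kappa$. Otherwise, the interval between its values at the two ends of $P$ contains $J$ consecutive strips. One of them, say strip $\nu$, is selected. Let $v'$ be the first vertex of $P$ with $g_w(v')\ge3\kappa(\nu+1)$. Let $u'$ be the last vertex before $v'$ with $g_w(u')\le3\kappa\nu$. Every edge of $P$ between $u'$ and $v'$ touches strip $\nu$. So this subpath is a short path in $S_w\setminus F$ along which $g_w$ rises by at least $3\kappa$. But the second recursive call bounds that rise by
\[
(\rho/K)(\beta_{d-1}a+A)\le2\kappa ,
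\]
a contradiction.

Altogether, $\psi_w$ rises along $P$ by at most $2(J+1)\kappa+6(J+1)\kappa\le r$.

\paragraph{Step 2: along a short path in $U\setminus F$, the function $y$ rises by at most $\rho A/2$.}
We cut the path into consecutive segments. Suppose that a segment starts at $u$. Choose $w$ with $\psi_w(u)=H(u)$, so that $u\in W_w$. End the segment at the first vertex $v$ outside $W_w$, or at the end of the path if there is no such vertex. All edges of the segment are short and have their tails in $W_w$, so they lie in $U_w\setminus F$. By Step 1,
\[
\psi_w(v)\le H(u)+r .
\]
If $v\notin W_w$, then $H(v)<\psi_w(v)-r\le H(u)$. So $H$ decreases over every segment except possibly the last. Over the last it rises by at most $r$, because $H\le\psi_w$.

Thus $H$ rises by at most $r$ along the whole path, however many regions the path visits. By \eqref{eq:H} and \eqref{eq:small}, $y$ rises by at most $(k+1)r\le\rho A/2$.

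\paragraph{Step 3: arbitrary paths.}
Let $P$ be a path in $U\setminus F$. Repeatedly remove its longest short prefix, which may have no edges, and then the next edge if there is one. Call the latter edges \emph{connectors}, and let $z$ be their number. A prefix and its connector together have length more than $a$, so $z\le\ell(P)/a$.

Each of the $z+1$ prefixes raises $y$ by at most $\rho A/2$. A connector $e$ raises it by at most $\rho\ell_e+\kappa\le\rho\ell_e+\rho A/2$. The total rise is therefore at most
\[
\rho\Bigl(\bigl(A/a+1\bigr)\ell(P)+A\Bigr).
\]
Since $A/a+1=50k\beta_{d-1}+1\le\beta_d$, this proves (b) and completes the proof of Lemma~\ref{lem:round}.\hfill$\square$

\begin{lemma}
\label{lem:time}
The call $\Round(h,0,E,y)$ with $y(v)=\E X_v$ is a task and takes polynomial time. Its output $F$ satisfies
\[
c(F)\le4K^3\Gamma^{2h}\,c(F^*)\qquad\text{and}\qquad \dist_F\ge\frac{N}{4\Gamma^{2h}} .
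\]
\end{lemma}

\begin{proof}
Here $\rho=1$ and $D=K^h\ge N$. So $X_v-X_u\le\lambda+[X_v-X_u-\lambda]_D$ for all $\lambda\ge0$, and $y$ is $(D,1)$-bounded. The order of the task is less than $2h$. The cost bound follows from Lemma~\ref{lem:round}(a) and \eqref{eq:mu}.

Along a surviving $s$--$t$ path $P$, the function $y$ rises by $N$. Lemma~\ref{lem:round}(b) gives $N\le2\Gamma^{2h}\ell(P)+K^{h-2}$, and $K^{h-2}\le N/2$ by \eqref{eq:params}. This is the distance bound.

The children of a call have total weight at most $12$ times its own, by Lemma~\ref{lem:shift} and $S_w\subseteq U_w$. Every edge has weight at least $C/N$, and $\mu(E)\le(N+1)C$. So each of the at most $2h$ levels of the recursion has at most $12^{2h}N(N+1)$ nonempty calls, which is polynomial in $N$. The function passed to any recursive call is some $f_w$ or $g_w$, computed directly from the solution of the linear program. Hence all numbers have polynomial bit length, and each call does polynomial work.
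\end{proof}

\subsection{Meeting the target exactly}
\label{sec:exact}

We now allow an arbitrary target. Let $M=8\Gamma^{2h}$.

\begin{lemma}
\label{lem:phase}
Let $R$ be a positive integer, and suppose that a nonempty set $F^*$ of finite cost has $\dist_{F^*}\ge R$. In polynomial time we can find a set $F$ with $\dist_F\ge R/M$ and $c(F)\le4K^3\Gamma^{2h}c(F^*)$.
\end{lemma}

\begin{proof}
Use the lengths $\hat\ell_e=\lfloor2N\ell_e/R\rfloor$. A simple path has fewer than $N$ edges, so $\ell(P)\ge R$ implies $\hat\ell(P)\ge N$. The assumption of Section~\ref{sec:lp} therefore holds for $\hat\ell$.

For each finite edge cost $C$ that makes the linear program feasible, run the call of Lemma~\ref{lem:time}, and keep the cheapest output. The bounds on distance and running time hold for every such $C$, since they do not use $F^*$. The cost bound holds for the correct $C$. Finally, $\ell(P)\ge R\,\hat\ell(P)/(2N)\ge R/M$ for every surviving $s$--$t$ path $P$.
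\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbc}]
Fix an optimal solution. We work in phases, deleting edges as we go and keeping the same value of $N$. At the start of a phase, let $\pi(v)$ be the distance from $s$ to $v$ in the current graph. If $\pi(t)\ge L$, stop. Otherwise let $R=L-\pi(t)$ be the \emph{deficit}.

Ignore the vertices that cannot be reached from $s$, and give each remaining edge $e=(u,v)$ the reduced length $\ell_e+\pi(u)-\pi(v)$. This is a nonnegative integer, and the length of every $s$--$t$ path drops by exactly $\pi(t)$. The edges of the optimal solution that are still present form a nonempty set of cost at most $\OPT$. Deleting them would make the reduced distance at least $R$.

Apply Lemma~\ref{lem:phase} to the reduced lengths and delete the set it returns. This costs at most $4K^3\Gamma^{2h}\OPT$ and leaves a deficit of at most $(1-1/M)R$.

After at most $Mq$ phases, the deficit has shrunk by a factor $e^{-q}$ or better. The total cost is at most $32K^3\Gamma^{4h}q\cdot\OPT$, which by \eqref{eq:params} proves the second statement. For the first, take $q=\lceil\log(2L)\rceil$. The deficit is an integer and is then less than $1$, so the target has been met. In particular, the number of phases is always polynomial in the input size.
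\end{proof}

\subsection{Further extensions}
\label{sec:ext}

Suppose that edges are lengthened in stages. Edge $e$ has integer lengths $0\le\ell_{e,0}<\dots<\ell_{e,m_e}$, of which the last may be $\infty$, and finite prices $0=c_{e,0}\le\dots\le c_{e,m_e}$. An upgrade picks one stage for each edge. From here on, $N$ also counts the stages.

\begin{corollary}
\label{cor:ext}
The guarantees of Theorem~\ref{thm:lbc} hold for multistage lengthening and for vertex deletion, in both directed and undirected graphs.
\end{corollary}

\begin{proof}
Following \cite{skutella}, replace a directed edge $e$ by parallel copies $e_0,\dots,e_{m_e}$. Copy $e_i$ has length $\ell_{e,i}$. Its cost is $c_{e,i+1}-c_{e,i}$ for $i<m_e$, and the last copy has cost $\infty$. A copy of infinite length is omitted. Choosing stage $i$ corresponds to deleting $e_0,\dots,e_{i-1}$, at cost $c_{e,i}$. Conversely, given a set of deleted copies, choose the first stage whose copy was not deleted. This gives the same distances at no greater cost.

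To delete vertices other than $s$ and $t$, split each of them into two vertices joined by an edge of length zero that carries its cost. All other edges get cost $\infty$.

Replace an undirected edge by two opposite directed edges. This at most doubles the optimum. Giving the undirected edge the higher of their two stages decreases no distance and does not increase the cost.
\end{proof}

\begin{corollary}
\label{cor:budget}
Consider multistage lengthening with a budget $B$, where all finite lengths are at most $\Lambda\ge1$. In deterministic polynomial time we can find an upgrade of cost at most $\varphi(N)\log(2\Lambda)B$ whose $s$--$t$ distance is at least that of every upgrade of cost at most $B$.
\end{corollary}

\begin{proof}
Finite distances are at most $N\Lambda$, so it suffices to consider targets $0\le L\le N\Lambda+1$. Let $\Phi\le\varphi(N)\log(2\Lambda)$ be the ratio of Corollary~\ref{cor:ext} for the largest of them. Accept a target if it is feasible and the algorithm meets it at cost at most $\Phi B$. Every target that can be met within the budget is accepted. Binary search finds an accepted target that is either the largest one or is followed by a rejected one. It is at least every target that can be met within the budget.
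\end{proof}

\section{Subpolynomial approximation for $ICP$}
\label{sec:icp}

An instance of $ICP$ consists of a DAG and an integer deadline $T\ge0$. Edge $e$ has integer durations $p_{e,0}>\dots>p_{e,m_e}\ge0$, with finite prices $0=c_{e,0}\le\dots\le c_{e,m_e}$. An upgrade picks one stage for each edge. It is feasible if every path has total duration at most $T$. We assume that a feasible upgrade exists, and let $\OPT$ be the least cost of one. Let $\Lambda\ge1$ bound all durations. Projects with activities on the vertices take this form after each vertex is split into an edge.

\begin{theorem}
\label{thm:icp}
Each of the following can be found in deterministic polynomial time.
\begin{enumerate}
\item[(a)] An upgrade that meets the deadline $T$ and costs at most $\varphi(N)\log(2\Lambda)\cdot\OPT$.
\item[(b)] Given a rational $\delta\in(0,1)$, an upgrade that meets the deadline $(1+\delta)T$ and costs at most $\varphi(N)\log(2/\delta)\cdot\OPT$, whatever the size of $\Lambda$.
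\item[(c)] Given a budget $B$ in place of $T$, an upgrade of cost at most $\varphi(N)\log(2\Lambda)B$ whose critical path is no longer than that of any upgrade of cost at most $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add a source $s$ with an edge to every vertex, and a sink $t$ with an edge from every vertex, all of fixed duration zero. Number the vertices $0,\dots,n-1$ in topological order, and write $\iota(v)$ for the number of $v$. Thus $\iota(s)=0$ and $\iota(t)=n-1$. Give stage $i$ of the edge $e=(u,v)$ the length
\[
\ell_{e,i}=\Lambda\bigl(\iota(v)-\iota(u)\bigr)-p_{e,i}\ \ge\ 0 ,
\]
and keep its price. These lengths increase with $i$. Under any upgrade, the length of an $s$--$t$ path is $\Lambda(n-1)$ minus its duration. So the critical path is at most $T$ exactly when the distance from $s$ to $t$ is at least $L=\Lambda(n-1)-T$. If $L\le0$, no upgrade is needed. Otherwise (a) follows from Corollary~\ref{cor:ext}, since $\log(2L)=O(\log N\cdot\log(2\Lambda))$. In the same way, (c) follows from Corollary~\ref{cor:budget}.

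For (b), first move every edge to its first stage of duration at most $T$, and subtract the price of that stage from the later ones. Every feasible upgrade pays at least this much for the edge. The critical path is now at most $NT$, and so is the deficit. Apply the second guarantee of Theorem~\ref{thm:lbc}, through Corollary~\ref{cor:ext}, with $q=\lceil\ln(N/\delta)\rceil$. The remaining deficit is at most $\delta T$.
\end{proof}

{\bf Remark} The trade-off of \cite{skutella} pays a factor $1+1/\delta$ for the deadline $(1+\delta)T$. Part (b) pays $N^{o(1)}$ even when $\delta$ is inverse polynomial in $N$.

\begin{corollary}
\label{cor:dvd}
Given a DAG with nonnegative vertex costs and an integer $q\ge1$, we can find in deterministic polynomial time a set of vertices that meets every path with $q$ vertices and costs at most $\varphi(N)$ times the optimum.
\end{corollary}

\begin{proof}
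Let $v_1,\dots,v_n$ be a topological order, and assume $q\le n$. Create vertices $0,1,\dots,2n+1$, with $s=0$ and $t=2n+1$. Represent $v_i$ by an edge $(2i-1,2i)$ with length zero and the cost of $v_i$. Add the edges $(s,2i-1)$ and $(2i,t)$ for every $i$, and the edge $(2i,2i'-1)$ for every edge $(v_i,v_{i'})$ of the DAG. Each added edge $(u,v)$ has cost $\infty$ and length $v-u$.

A path of the DAG with $z$ vertices corresponds to an $s$--$t$ path of length $2n+1-z$, and conversely. Now apply Theorem~\ref{thm:lbc} with $L=2n+2-q$. The factor $\log(2L)=O(\log N)$ is absorbed into $\varphi(N)$.
\end{proof}

\section{Concluding Remarks}

With polynomially bounded lengths, neither $ICP$ nor $LBC$ is NP-hard to approximate within $N^{\epsilon}$ for any fixed $\epsilon>0$, unless $\mathrm{P}=\mathrm{NP}$. We do not know whether a polylogarithmic ratio can be achieved in polynomial time. Our rounding loses a factor $\Theta(\log N)$ at each level of the recursion, and that loss would have to be avoided. We also do not know whether the factor $\log(2\Lambda)$ in Theorem~\ref{thm:icp}(a) can be removed. It comes only from the number of phases, but for exponentially large durations it can be polynomial in $N$.

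\end{document}
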